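# An averaged Augmented Lagrangian method for equilibrium problems with weak Minty solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Nasri proved convergence of an inexact Augmented Lagrangian method for finite dimensional equilibrium problems with convex inequality constraints. Their theorem needs a constraint qualification and a hypothesis which forces the underlying operator to be monotone. We add to their method a restart rule and a proximal term centered at the running mean of the iterates. Each iteration still requires one inexact unconstrained subproblem, and the penalty parameters stay bounded.

Consider a solvable problem whose bifunction is undermonotone on the whole space and pseudomonotone on the feasible set. If the solution set is bounded, the means approach it, with no constraint qualification. Under a weak error bound, valid for instance for all convex polynomial constraints, they converge to a solution. Under the original constraint qualification, the primal iterates converge too, and the dual iterates approach the set of multipliers. We obtain results on cluster points when pseudomonotonicity is replaced by the existence of a weak Minty solution with a small enough parameter. An example shows that the original method can diverge on a pseudomonotone problem.

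**Keywords:** Augmented Lagrangian method, Constraint qualification, Equilibrium problem, Inexact solutions, Minty condition, Pseudomonotonicity.

## 1 Introduction

Let $h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be convex, write $h=(h_1,\dots,h_m)$, and suppose that
$$K=\{x\in\mathbb R^n: h_i(x)\le 0\ \ (1\le i\le m)\}\tag{1}$$
is nonempty. Throughout the paper, $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ has the following properties.

P1: $f$ vanishes on the diagonal.

P2: $f$ is convex in its second argument.

P3: $f$ is upper semicontinuous in its first argument.

A solution of the equilibrium problem $\mathrm{EP}(f,K)$ is a point $x^*\in K$ with $f(x^*,y)\ge0$ for every $y\in K$. We write $S$ for the solution set.

Iusem and Nasri [10] extended Rockafellar's proximal method of multipliers [18] to this problem (see [11] for variational inequalities). Given $(x^j,\lambda^j)$ and $\gamma_j>0$, put
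$$\varphi_j(y)=\frac{\gamma_j}{2}\sum_{i=1}^m\Big(\max\Big\{0,\lambda_i^j+\frac{h_i(y)}{\gamma_j}\Big\}\Big)^2,$$
$$\mathcal L_j(x,y)=f(x,y)+\gamma_j\langle x-x^j,y-x\rangle+\varphi_j(y)-\varphi_j(x).\tag{2}$$
Their Algorithm IALEM solves $\mathrm{EP}(\mathcal L_j,\mathbb R^n)$ up to a relative error and then updates the multipliers explicitly. Its analysis uses three more hypotheses.

P4 (undermonotonicity): For some $\theta\ge0$, $f(x,y)+f(y,x)\le\theta\|x-y\|^2$ on $\mathbb R^n\times\mathbb R^n$.

P4″: $\sum_l t_lf(x^l,\sum_kt_kx^k)\le0$ for every finite convex combination $\sum_kt_kx^k$ of points of $\mathbb R^n$.

CQ: Some $w\in K$ satisfies $h_i(w)<0$ for all non-affine $h_i$.

Their main result, Theorem 3.12 of [10], says that under these hypotheses $\{(x^j,\lambda^j)\}$ converges to a solution and an associated multiplier, provided that $S\neq\emptyset$ and $\{\gamma_j\}\subset(\theta,\bar\gamma]$.

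We will see that P4″ makes the operator underlying the problem monotone on all of $\mathbb R^n$. The proximal point method, whose subproblems keep the constraints, needs much less. For it, P4″ can be replaced by *pseudomonotonicity on $K$*, meaning that $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in K$ (see [12]). Two obstacles arise in carrying this over to a multiplier method. The Lagrangian does not inherit pseudomonotonicity, and the iterates lie in general outside $K$, where the hypothesis says nothing. In fact, Theorem 3.12 of [10] becomes false with pseudomonotonicity in place of P4″ (Proposition 4.1), so the algorithm has to be changed.

We add to (2) the term $\beta\langle x-c^j,y-x\rangle$, where $\beta>\theta$ is fixed and the center $c^j$ is the running mean of the previous iterates. We also restart when the center moves too far. Assume P4, pseudomonotonicity on $K$ and $S\ne\emptyset$. We prove that in each of the following cases there are finitely many restarts, and:

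- If $S$ is bounded, then $\operatorname{dist}(c^j,S)\to0$, with no constraint qualification.
- If the constraints satisfy a weak error bound, then $\{c^j\}$ converges to a solution. Here $S$ may be unbounded and multipliers need not exist.
- If CQ holds, then $\{x^j\}$ converges to a solution, and the distance from $\lambda^j$ to its set of multipliers tends to zero.

Our main result, Theorem 3.8, also gives conclusions on cluster points when pseudomonotonicity is replaced by the existence of a single weak Minty solution, in the sense of [6], [15], with parameter $\rho$ such that $\rho\theta<1$.

The closest work that we know is that of Zhao, Zhu and Zhang [22], who treat nonmonotone Lipschitz variational inequalities with a fixed penalty parameter. They assume a constraint qualification and a Minty solution of the *primal-dual* system. The latter condition implies the Minty condition on $K$, but it fails for the pseudomonotone problem of Proposition 4.1. The method of Kanzow and Steck [13] does not need monotonicity, but its penalty parameters may be unbounded and its global theory concerns limit points. Convergence without multipliers is studied for convex optimization in [2] and [14]. We know of no earlier Augmented Lagrangian method with bounded penalty parameters that has been proved convergent under pseudomonotonicity on $K$, even assuming P4 and CQ.

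Several ingredients come from elsewhere. A slowly moving proximal center, updated with a constant weight, was introduced by Zhang and Luo [21] for nonconvex minimization (see also [16]). In our setting no constant weight works for all problems (Proposition 4.2). The error criterion is that of Solodov and Svaiter [20], applied to multiplier methods in [8]. Inexact relaxed resolvent steps under a weak Minty condition are analyzed in [1], using inner loops and projections onto the feasible set. The use of two time scales and of restarts on expanding balls is borrowed from stochastic approximation [4], [5]. The main new estimate is Proposition 3.3. It shows, without using multipliers of the problem, that one dual update per iteration suffices for following the constrained proximal point of the moving center in mean square.

Section 2 presents the hypotheses and Algorithm AALEM (*Averaged Augmented Lagrangian-Extragradient Method*). Section 3 contains its convergence analysis. Section 4 gives the two counterexamples, and Section 5 discusses the scope of the results.

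## 2 An averaged Augmented Lagrangian method for equilibrium problems

Put $F_x=f(x,\cdot)$, and let $T(x)=\partial F_x(x)$ be the diagonal subdifferential of $f$ (see, e.g., [9]). By P1, $u\in T(x)$ means that $\langle u,y-x\rangle\le f(x,y)$ for all $y$. Let $N_K$ be the normal cone operator of $K$. For $x\in K$, put
$$\Lambda(x)=\Big\{\mu\in\mathbb R^m_+:\ \langle\mu,h(x)\rangle=0,\ \ 0\in T(x)+\sum_{i=1}^m\mu_i\partial h_i(x)\Big\}.$$
As in [10], $(x,\mu)$ is an *optimal pair* if $x\in K$ and $\mu\in\Lambda(x)$. Under CQ, $\Lambda(x)\ne\emptyset$ for every $x\in S$, by the Kuhn–Tucker theorem applied to the minimization of $F_x$ on $K$ (Section 28 of [17]).

In place of P4 we use the following condition.

**H:** There exists $\theta\ge0$ such that $\langle u-u',x-x'\rangle\ge-\theta\|x-x'\|^2$ for all $x,x'\in\mathbb R^n$, $u\in T(x)$ and $u'\in T(x')$.

For $\rho\ge0$, the set of *weak Minty solutions* is
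$$S_\rho=\{\bar x\in K:\ \langle v,y-\bar x\rangle\ge-\rho\|v\|^2\ \text{ for all } y\in K,\ v\in T(y)+N_K(y)\}.$$
Only feasible points enter this definition.

For a compact set $B\subset\mathbb R^n$ and $r>0$, define
$$\omega_B(r)=\sup\{\operatorname{dist}(y,K):\ y\in B,\ h_i(y)\le r\ \ (1\le i\le m)\},$$
with $\sup\emptyset=0$. This function is bounded and nondecreasing. By compactness, $\omega_B(r)\to0$ as $r\downarrow0$, with no further hypothesis. For some of our results we need a very slow rate in this limit.

**EB:** $\displaystyle\int_0^1\frac{\sqrt{\omega_B(r)}}{r}\,dr<\infty$ for every compact $B$.

For instance, $\omega_B(r)=O(|\log r|^{-3})$ as $r\downarrow0$ is enough.

**Proposition 2.1.**

*i) $T$ has nonempty compact convex values and closed graph, and it is bounded on bounded sets. A point $x\in K$ belongs to $S$ if and only if $0\in T(x)+N_K(x)$.*

*ii) P4 implies H with the same $\theta$, and P4″ implies H with $\theta=0$.*

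*iii) If $\bar x\in K$ and $f(y,\bar x)\le0$ for all $y\in K$, then $\bar x\in S_0$. If $f$ is pseudomonotone on $K$, or satisfies P4″, then $S\subset S_0$.*

*iv) EB holds under CQ. It also holds if each $h_i$ is semialgebraic or real analytic.*

*Proof.* i) The values of $T$ are subdifferentials of finite convex functions, so they are nonempty, compact and convex. Let $x^k\to x$ and $u^k\in T(x^k)$. By P3,
$$\limsup_k\,\langle u^k,y-x^k\rangle\le f(x,y)\quad\text{for all } y.$$
If $\|u^k\|\to\infty$ along a subsequence, a cluster point $d$ of the corresponding $u^k/\|u^k\|$ satisfies $\langle d,y-x\rangle\le0$ for all $y$, which is impossible. So $\{u^k\}$ is bounded, and its cluster points lie in $T(x)$. The last statement is the optimality condition for $x$ to minimize $F_x$ on $K$.

ii) Let $u\in T(x)$ and $u'\in T(x')$, and put $y=(x+x')/2$. By the subgradient inequality, $-\langle u-u',x-x'\rangle$ is at most $f(x,x')+f(x',x)$, and also at most $2[f(x,y)+f(x',y)]$. Apply P4 to the first bound and P4″ to the second.

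iii) For $y\in K$, $u\in T(y)$ and $v\in N_K(y)$, we have $\langle u+v,\bar x-y\rangle\le f(y,\bar x)$. This proves the first claim, and hence the pseudomonotone case. Under P4″, $T+N_K$ is monotone by (ii), and the points of $S$ are its zeroes by (i).

iv) We use Hoffman's theorem [7]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining linear constraints. Assume CQ, and take $\eta>0$ with $h_i(w)\le-\eta$ for all non-affine $h_i$. Let $y\in B$ satisfy $h_i(y)\le r\le1$ for all $i$. There is a point $y'$ which satisfies the affine constraints, with $\|y-y'\|\le Cr$. By local Lipschitz continuity, $h_i(y')\le C'r$ for all $i$. By convexity,
$$y'+\frac{C'r}{C'r+\eta}(w-y')\in K.$$
Thus $\omega_B(r)=O(r)$.

In the second case, $g=\max\{0,h_1,\dots,h_m\}$ is continuous and subanalytic, with zero set $K$. The Łojasiewicz inequality (Section 6 of [3]) gives $C,a>0$ such that $\operatorname{dist}(\cdot,K)\le Cg^a$ on $B$. □

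EB does not imply the existence of multipliers, as the example $f(x,y)=y-x$, $h_1(x)=x^2$ in $\mathbb R$ shows.

**Algorithm AALEM:** Averaged Augmented Lagrangian-Extragradient Method for $\mathrm{EP}(f,K)$

1. Choose $\beta>0$, $0<\underline\gamma\le\bar\gamma$, $\sigma\in(0,1)$ and $(x^0,\lambda^0)\in\mathbb R^n\times\mathbb R^m_+$. Set $s=1$.

2. Set $j=0$ and $c^0=x^0$.

3. Choose $\gamma_j\in[\underline\gamma,\bar\gamma]$. Find $\tilde x^j,e^j\in\mathbb R^n$ such that $\tilde x^j$ solves $\mathrm{EP}(\mathcal L_j^e,\mathbb R^n)$, where
$$\mathcal L^e_j(x,y)=\mathcal L_j(x,y)+\beta\langle x-c^j,y-x\rangle-\langle e^j,y-x\rangle,\tag{3}$$
and such that, with
$$\lambda_i^{j+1}=\max\Big\{0,\lambda_i^j+\frac{h_i(\tilde x^j)}{\gamma_j}\Big\}\quad(1\le i\le m),\tag{4}$$
the error satisfies
$$\|e^j\|\le\sigma\gamma_j\|(\tilde x^j-x^j,\lambda^{j+1}-\lambda^j)\|.\tag{5}$$

4. Set $t_j=1/(j+s+1)$ and
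$$x^{j+1}=\tilde x^j-\frac1{\gamma_j}e^j,\qquad c^{j+1}=c^j+t_j(\tilde x^j-c^j).\tag{6}$$

5. If $\|c^{j+1}-x^0\|>s$, double $s$ and restart from $(x^0,\lambda^0)$ at Step 2. Otherwise, increase $j$ by one and go to Step 3.

The iterations performed with a given $s$ form a *run*. A center which triggers a restart is counted as the last center of its run. Within a run,
$$c^j=\frac{sx^0+\tilde x^0+\dots+\tilde x^{j-1}}{s+j}.$$
If there are finitely many restarts, the last run is infinite and its centers are bounded. Statements about $j\to\infty$ always refer to that run.

Taking $\beta=0$ and omitting Step 5, one recovers the iteration of IALEM, except that (5) is less demanding than the criterion $\|e^j\|\le\sigma\gamma_j\|\tilde x^j-x^j\|$ of [10].

**Proposition 2.2.** *Assume H and $\beta>\theta$. For every $e^j$, the problem $\mathrm{EP}(\mathcal L_j^e,\mathbb R^n)$ has a unique solution, so Step 3 can always be carried out, e.g. with $e^j=0$. Moreover, there exist $u^j\in T(\tilde x^j)$ and $g_i^j\in\partial h_i(\tilde x^j)$ such that*
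$$u^j+\beta(\tilde x^j-c^j)+\sum_{i=1}^m\lambda_i^{j+1}g_i^j=\gamma_j(x^j-x^{j+1}).\tag{7}$$

*Proof.* The operator $A=T+\theta I$ is monotone. To see that it is maximal, suppose that $\langle u-v,y-x\rangle\ge0$ for all $y$ and all $u\in A(y)$. Take $y=x+td$ and let $t\downarrow0$. By Proposition 2.1(i), for each $d$ there is $u\in A(x)$ with $\langle u-v,d\rangle\ge0$. By separation, $v\in A(x)$.

We recall two facts from Chapter 12 of [19]. The sum of two maximal monotone operators is maximal if one of them has full domain. A maximal monotone operator which is strongly monotone has exactly one zero.

By P1 and P2, $x$ solves $\mathrm{EP}(\mathcal L^e_j,\mathbb R^n)$ if and only if
$$e^j\in T(x)+\beta(x-c^j)+\gamma_j(x-x^j)+\partial\varphi_j(x),$$
and the two facts give existence and uniqueness. By the chain rule, $\partial\varphi_j(\tilde x^j)=\sum_i\lambda_i^{j+1}\partial h_i(\tilde x^j)$. Now (7) follows from (6). □

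## 3 Convergence analysis of AALEM

Throughout this section H holds, $\rho\ge0$ is fixed, and
$$\kappa:=\beta-\theta>0,\qquad\alpha:=1-\rho\beta>0.$$
We write $z^j=(x^j,\lambda^j)$, $\tilde z^j=(\tilde x^j,\lambda^{j+1})$ and $a_j=1/\gamma_j$.

We will compare $\tilde x^j$ with the constrained proximal point of $c^j$, which the algorithm never computes. The following properties of that point are standard (cf. [1]).

**Proposition 3.1.** *For each $c\in\mathbb R^n$ there is a unique $p(c)\in K$ such that*
$$\beta(c-p(c))\in T(p(c))+N_K(p(c)).$$
*The map $p$ is Lipschitz continuous with constant $\beta/\kappa$, and the residual $R(c)=c-p(c)$ vanishes exactly on $S$. For $\bar x\in S_\rho$ and $0\le t\le\alpha$,*
$$\|c-tR(c)-\bar x\|^2\le\|c-\bar x\|^2-\alpha t\|R(c)\|^2.\tag{8}$$
*In particular, $S$ is closed and $S_\rho\subset S$.*

*Proof.* As in the proof of Proposition 2.2, $T+N_K+\beta I$ is maximal monotone and strongly monotone with modulus $\kappa$. This gives existence, uniqueness and the Lipschitz constant. Proposition 2.1(i) identifies the zeroes of $R$.

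The definition of $S_\rho$, with $y=p(c)$ and $v=\beta R(c)$, yields
$$\langle R(c),c-\bar x\rangle=\|R(c)\|^2+\langle R(c),p(c)-\bar x\rangle\ge\alpha\|R(c)\|^2.$$
Expanding the square gives (8). Taking $c=\bar x$ gives $R(\bar x)=0$. □

With $\xi^j=\tilde x^j-p(c^j)$, the update of the center reads
$$c^{j+1}=c^j-t_jR(c^j)+t_j\xi^j.\tag{9}$$
The next two propositions control $\xi^j$.

**Proposition 3.2.** *Let $c\in\mathbb R^n$, $p\in K$, $u\in T(p)$ and $\mu\in\mathbb R^m_+$. Put $q=u+\beta(p-c)$ and $z=(p,\mu)$. At every iteration,*
$$\begin{aligned}&\|z^{j+1}-z\|^2+(1-\sigma^2)\|\tilde z^j-z^j\|^2+\kappa a_j\|\tilde x^j-p\|^2\\&\qquad\le\|z^j-z\|^2-2a_j\big[\langle q,\tilde x^j-p\rangle+\langle\mu,h(\tilde x^j)\rangle\big]+\frac{\beta^2}{\kappa}a_j\|c^j-c\|^2.\end{aligned}\tag{10}$$

*Proof.* By (5) and (6), $\|z^{j+1}-\tilde z^j\|\le\sigma\|\tilde z^j-z^j\|$. Hence
$$\begin{aligned}\|z^{j+1}-z\|^2-\|z^j-z\|^2&=\|z^{j+1}-\tilde z^j\|^2-\|z^j-\tilde z^j\|^2+2\langle z^{j+1}-z^j,\tilde z^j-z\rangle\\&\le-(1-\sigma^2)\|\tilde z^j-z^j\|^2+2\langle z^{j+1}-z^j,\tilde z^j-z\rangle.\end{aligned}$$
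From (7), the convexity of the $h_i$ and $h(p)\le0$, we get
$$\langle x^{j+1}-x^j,\tilde x^j-p\rangle\le-a_j\langle u^j+\beta(\tilde x^j-c^j),\tilde x^j-p\rangle-a_j\langle\lambda^{j+1},h(\tilde x^j)\rangle.$$
Since $\lambda^{j+1}$ is the projection of $\lambda^j+a_jh(\tilde x^j)$ onto $\mathbb R^m_+$,
$$\langle\lambda^{j+1}-\lambda^j,\lambda^{j+1}-\mu\rangle\le a_j\langle h(\tilde x^j),\lambda^{j+1}-\mu\rangle.$$
Finally, H gives
$$\begin{aligned}\langle u^j+\beta(\tilde x^j-c^j)-q,\tilde x^j-p\rangle&\ge\kappa\|\tilde x^j-p\|^2-\beta\|c^j-c\|\,\|\tilde x^j-p\|\\&\ge\frac\kappa2\|\tilde x^j-p\|^2-\frac{\beta^2}{2\kappa}\|c^j-c\|^2.\end{aligned}$$
These four estimates combine to give (10). □

A Lagrange multiplier $\mu$ would make the bracket in (10) nonnegative. As there may be none, we take $\mu=0$ and sum over windows of iterations. The windows are long enough for the mean of the $\tilde x^j$ to be almost feasible, and short enough for the center to move little in most of them.

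**Proposition 3.3.** *For every compact set $B$ containing $x^0$ there exist a compact set $B'$ and a constant $C>0$, both independent of the run, with the following property. Put*
$$\varepsilon(L)=C\big(L^{-1/8}+\omega_{B'}(CL^{-1/4})\big)^{1/2}.$$
*Let $1\le J\le L$ be integers. If a run has at least $J$ iterations and $c^0,\dots,c^{J-1}\in B$, then*
$$\|z^J\|^2+\sum_{j<J}\|\xi^j\|^2\le L\,\varepsilon(L)^2.\tag{11}$$

*Proof.* The constants $C_1,C_2,\dots$ below depend only on $B$, the problem and the choices in Step 1. They do not depend on $s$, $J$ or $L$.

For $c\in B$, choose $u\in T(p(c))$ such that $q(c):=u+\beta(p(c)-c)$ belongs to $-N_K(p(c))$. By Propositions 2.1(i) and 3.1, $p(c)$ and $q(c)$ are bounded on $B$.

*A rough bound.* For $c\in B$, define the concave function
$$G_c(y)=-2\langle q(c),y-p(c)\rangle-\frac\kappa2\|y-p(c)\|^2.$$
It satisfies $G_c\le2\|q(c)\|^2/\kappa\le C_1$. With $\mu=0$, inequality (10) gives
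$$\begin{aligned}&\|z^{j+1}-(p(c),0)\|^2-\|z^j-(p(c),0)\|^2+\frac{\kappa}{2\bar\gamma}\|\tilde x^j-p(c)\|^2\\&\qquad\le a_jG_c(\tilde x^j)+C_2\|c^j-c\|^2.\end{aligned}\tag{12}$$
For $j<J$ the right hand side is bounded above by a constant. Taking $c=x^0$ and summing, we obtain
$$\|z^l\|^2+\sum_{j<l}\|\tilde x^j-c^j\|^2\le C_3\max\{1,l\}\qquad(0\le l\le J).\tag{13}$$

*A bound at almost feasible points.* We have $\langle q(c),y'-p(c)\rangle\ge0$ for all $y'\in K$, so $G_c(y)\le2\|q(c)\|\operatorname{dist}(y,K)$. Also, $G_c(y)\le0$ when $\|y-p(c)\|\ge4\|q(c)\|/\kappa$. Hence there is a compact set $B'$ outside which $G_c\le0$ for all $c\in B$. It follows that
$$G_c(y)\le C_4\,\omega_{B'}(r)\quad\text{whenever } c\in B \text{ and } \max_ih_i(y)\le r.\tag{14}$$

*Windows.* Put $N=\lceil L^{3/4}\rceil$, and split $\{0,\dots,J-1\}$ into the nonempty windows
$$W_k=\{j<J: kN\le j<(k+1)N\},\qquad k=0,1,\dots$$
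There are at most $2L^{1/4}$ of them, and all except possibly the last have $N$ elements. Fix one, write it as $W_k=\{l,\dots,l'-1\}$, and put $c=c^l$.

If $k\ge1$, then $t_j\le1/(kN)$ on $W_k$. By (6), (13) and the Cauchy–Schwarz inequality, $\|c^j-c\|^2\le(kN)^{-2}\,N\,C_3(k+1)N$ for $j\in W_k$. If $k=0$, we bound $\|c^j-c\|$ by the diameter of $B$. In both cases,
$$\|c^j-c\|^2\le\frac{C_5}{k+1}\qquad(j\in W_k).\tag{15}$$

Put
$$A=\sum_{j\in W_k}a_j,\qquad \bar y=\frac1A\sum_{j\in W_k}a_j\tilde x^j,\qquad \Gamma_k=\sum_{j\in W_k}a_jG_c(\tilde x^j).$$
By (4), $a_jh_i(\tilde x^j)\le\lambda_i^{j+1}-\lambda_i^j$. If $W_k$ has $N$ elements, then convexity, $\lambda^l\ge0$ and (13) give
$$h_i(\bar y)\le\frac{\lambda_i^{l'}}{A}\le\frac{\bar\gamma\sqrt{C_3L}}{N}\le C_6L^{-1/4}.$$
By concavity of $G_c$ and (14), such a window satisfies
$$\Gamma_k\le A\,G_c(\bar y)\le C_7N\,\omega_{B'}(C_6L^{-1/4}).$$
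There are at most $L/N$ of these windows. A shorter window satisfies $\Gamma_k\le C_1N/\underline\gamma$. Therefore
$$\sum_k\Gamma_k\le C_8\big(L\,\omega_{B'}(C_6L^{-1/4})+L^{3/4}\big).\tag{16}$$

*Summation.* Add (12) over $j\in W_k$. The first two terms telescope to
$$\|z^{l'}\|^2-\|z^l\|^2-2\langle x^{l'}-x^l,p(c)\rangle,$$
and the inner product is $O(\sqrt L)$ by (13). Moreover,
$$\|\xi^j\|^2\le2\|\tilde x^j-p(c)\|^2+2(\beta/\kappa)^2\|c^j-c\|^2.$$
Using (15), we arrive at
$$\|z^{l'}\|^2-\|z^l\|^2+\frac{\kappa}{4\bar\gamma}\sum_{j\in W_k}\|\xi^j\|^2\le\Gamma_k+C_9\Big(\sqrt L+\frac N{k+1}\Big).$$
Now sum over $k$. The squared norms telescope, and the terms $\sqrt L$ add up to at most $2L^{3/4}$. Since $\sum_k1/(k+1)\le2\sqrt{2L^{1/4}}$, the terms $N/(k+1)$ add up to $O(L^{7/8})$. Together with (16), this proves (11). □

The function $\varepsilon$ is nonincreasing and tends to zero. We will mostly use (11) on the blocks
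$$I_k=\{j:\ 2^ks\le j+s<2^{k+1}s\},\qquad k=0,1,\dots$$
With $L=2^{k+1}s$, the block $I_k$ has $L/2$ elements, all smaller than $L$, and $1/L\le t_j\le2/L$ on it. Suppose that a run has at least $J$ iterations and $c^0,\dots,c^{J-1}\in B$. Apply (11) with $\min\{J,L\}$ in place of $J$, followed by the Cauchy–Schwarz inequality. We get
$$\sum_{j\in I_k}t_j\ge\frac12,\qquad\sum_{j\in I_k,\ j<J}t_j\|\xi^j\|\le2\,\varepsilon(2^{k+1}s).\tag{17}$$

Let $X\subset S_\rho$ be nonempty and compact, let $V=\operatorname{dist}(\cdot,X)$, and let $D>0$. Apply (8) at a point of $X$ nearest to $c^j$. Using (9) and the inequality $\sqrt{V^2-x}\le V-x/(2D)$, valid for $0\le x\le V^2\le D^2$, we obtain
$$V(c^{j+1})\le V(c^j)-\frac{\alpha t_j}{2D}\|R(c^j)\|^2+t_j\|\xi^j\|\qquad\text{if } t_j\le\alpha \text{ and } V(c^j)\le D.\tag{18}$$

**Proposition 3.4.** *Let $X$ and $V$ be as above, and let $D>V(x^0)$, $\delta>0$ and $r>0$. Put $b=\alpha\delta^2/(4D)$. There exists $L_0$, independent of the run, with the following property. Suppose that a run has at least $J$ iterations, that $V(c^j)\le D$ for all $j<J$, and that $0\le l<J$ with $l+s\ge L_0$. Then:*

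*i) $V(c^{l+1})\le V(c^l)+r$.*

*ii) If $\|R(c^j)\|\ge\delta$ for $l\le j<J$, then $V(c^J)\le V(c^l)+r-b\sum_{j=l}^{J-1}t_j$.*

*Proof.* Let $\varepsilon$ correspond to $B=\{V\le D\}$. Take $L_0\ge1/\alpha$ such that $4\varepsilon(L_0)\le\min\{r,b\}$, and put $\tau=\sum_{j=l}^{J-1}t_j$.

Among the blocks which meet $\{l,\dots,J-1\}$, all but at most two are contained in this set. By (17), there are at most $2+2\tau$ such blocks. Each of them has $2^{k+1}s>L_0$. Hence
$$\sum_{j=l}^{J-1}t_j\|\xi^j\|\le4\varepsilon(L_0)(1+\tau)\le r+b\tau,$$
and also $t_l\|\xi^l\|\le2\varepsilon(L_0)\le r$. Since $t_j\le\alpha$ for $j\ge l$, both claims follow from (18). □

We first draw the conclusions which need no hypothesis on the constraints beyond convexity.

**Proposition 3.5.** *Assume that $S_\rho\ne\emptyset$.*

*i) The sequence formed by the centers of all runs, in the order in which they are computed, has a cluster point in $S$.*

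*ii) If $S=S_\rho$ and $S$ is bounded, then there are finitely many restarts and $\operatorname{dist}(c^j,S)\to0$.*

*Proof.* i) Take $X=\{\bar x\}$ with $\bar x\in S_\rho$, and suppose that the claim fails. By continuity of $R$, for each $D$ there is $\delta>0$ such that all but finitely many terms of the sequence lying in $\{V\le D\}$ satisfy $\|R\|\ge\delta$.

Suppose that there are infinitely many runs. Take $D=V(x^0)+1$ and $r=1$. A sufficiently late run contains none of the exceptional terms and has $s\ge\max\{L_0,2D\}$. By Proposition 3.4(ii) with $l=0$ and induction on $J$, all its centers satisfy $V(c^J)\le D$. Thus $\|c^J-x^0\|\le2D\le s$, and the run never ends, which is a contradiction.

So there is a last run. Take $D>\sup_jV(c^j)$ and $l$ large. Since $\sum t_j=\infty$, Proposition 3.4(ii) gives $V(c^J)\to-\infty$, which is again a contradiction.

ii) Take $X=S$. Given $0<r<D$, we use Proposition 3.4 with
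$$\delta=\min\{\|R(c)\|: r\le V(c)\le D\}>0.$$
Under the hypotheses of that proposition,
$$V(c^l)<r\quad\Longrightarrow\quad V(c^J)\le3r.\tag{19}$$
Indeed, let $l'$ be the last index in $\{l,\dots,J-1\}$ with $V(c^{l'})<r$. Part (i) of the proposition gives $V(c^{l'+1})\le2r$. If $l'+1<J$, apply part (ii) starting from $l'+1$.

Take first $r=1$ and $D=V(x^0)+3$, and consider a run with $s\ge L_0$. We show by induction that $V(c^J)\le D$ for all its centers. If some earlier center of the run has $V<1$, this follows from (19). Otherwise it follows from Proposition 3.4(ii) with $l=0$. Such a run never ends once $s$ exceeds the diameter of $\{V\le D\}$. So there are finitely many restarts.

In the last run, take $D>\sup_jV(c^j)$ and any $r\in(0,D)$. By Proposition 3.4(ii) and $\sum t_j=\infty$, we have $V(c^l)<r$ for arbitrarily large $l$. Then (19) gives $\limsup_jV(c^j)\le3r$, and $r$ is arbitrary. □

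Under EB the perturbations in (9) are summable, and boundedness of $S$ is no longer needed.

**Proposition 3.6.** *Assume EB and $S_\rho\ne\emptyset$. Then there are finitely many restarts, $R(c^j)\to0$, and $\{\|c^j-\bar x\|\}$ converges for every $\bar x\in S_\rho$.*

*Proof.* Since $\omega_{B'}$ is bounded and nondecreasing, comparison with the integral in EB gives $\sum_k\sqrt{\omega_{B'}(C2^{-k/4})}<\infty$. Hence $\sum_k\varepsilon(2^k)<\infty$ for every choice of $B$. Recall that $s$ is a power of 2. By (17), if $c^0,\dots,c^{J-1}\in B$, then
$$\sum_{j<J}t_j\|\xi^j\|\le E_B(s):=2\sum_{k\ge0}\varepsilon(2^{k+1}s),\tag{20}$$
where $E_B(s)$ is finite and tends to zero as $s\to\infty$.

Fix $\bar x\in S_\rho$, and take $X=\{\bar x\}$, $D=V(x^0)+1$ and $B=\{V\le D\}$. Consider a run with $s\ge\max\{1/\alpha,2D\}$ and $E_B(s)\le1$. By (18), (20) and induction, all its centers lie in $B$, so it never ends. Thus there is a last run.

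The centers of the last run are bounded, so (20), with a suitable $B$, gives $\sum t_j\|\xi^j\|<\infty$. Apply (18) for large $j$, with $D>\sup_jV(c^j)$. It shows that $\{\|c^j-\bar x\|\}$ converges and that
$$\sum_jt_j\|R(c^j)\|^2<\infty.\tag{21}$$
Let $\ell$ be a Lipschitz constant of $R$. By (9),
$$\|R(c^{j+1})\|\le(1+\ell t_j)\|R(c^j)\|+\ell t_j\|\xi^j\|.$$
The sequences $\{R(c^j)\}$ and $\{t_j\xi^j\}$ are bounded, so for some constant $C'$,
$$\|R(c^{j+1})\|^2\le\|R(c^j)\|^2+C't_j\big(\|R(c^j)\|^2+\|\xi^j\|\big).$$
The last term is summable, and therefore $\{\|R(c^j)\|\}$ converges. By (21) and $\sum t_j=\infty$, its limit is zero. □

Next we pass from the centers to the primal-dual iterates.

**Proposition 3.7.** *Assume CQ and $S_\rho\neq\emptyset$. If $c^J\to x^*$ as $J\to\infty$ in an infinite set $\mathcal J$, then $x^J\to x^*$ and $\operatorname{dist}(\lambda^J,\Lambda(x^*))\to0$ along $\mathcal J$.*

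*Proof.* By Propositions 2.1(iv) and 3.6, there is a last run and $R(c^j)\to0$. So $x^*\in S$, and $Z=\{x^*\}\times\Lambda(x^*)$ is nonempty. Put
$$d_j=\operatorname{dist}(z^j,Z)^2,\qquad\Delta_j=(1-\sigma^2)\|\tilde z^j-z^j\|^2+\frac\kappa{\bar\gamma}\|\tilde x^j-x^*\|^2.$$
We must show that $d_J\to0$ along $\mathcal J$.

For $\mu\in\Lambda(x^*)$, choose $u\in T(x^*)$ with $-u\in\sum_i\mu_i\partial h_i(x^*)$. Then $\langle u,y-x^*\rangle+\langle\mu,h(y)\rangle\ge0$ for all $y$. Apply (10) with $c=p=x^*$ and take the infimum over $\mu$. With $M=\beta^2/(\kappa\underline\gamma)$, we get
$$d_{j+1}\le d_j-\Delta_j+M\|c^j-x^*\|^2.\tag{22}$$

We claim that for each $r>0$ there is $\delta\in(0,r)$ such that
$$\|c^j-x^*\|\le\delta\ \text{ and }\ d_j\ge r\quad\Longrightarrow\quad\Delta_j\ge\delta.\tag{23}$$
Otherwise there is a sequence of indices along which $c^j\to x^*$, $\Delta_j\to0$ and $d_j\ge r$. Along it, $\tilde x^j\to x^*$ and $\tilde z^j-z^j\to0$. By (5)–(7),
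$$u^j+\sum_i\lambda_i^{j+1}g_i^j\to0.\tag{24}$$
If $\lambda_i^{j+1}>0$, then $h_i(\tilde x^j)=\gamma_j(\lambda_i^{j+1}-\lambda_i^j)$. Hence, eventually, $\lambda_i^{j+1}=0$ for every constraint which is inactive at $x^*$. Passing to a subsequence, we may assume that $u^j\to u\in T(x^*)$ and $g_i^j\to g_i\in\partial h_i(x^*)$.

For an active constraint, $\langle g_i,w-x^*\rangle\le h_i(w)$, with $w$ as in CQ. This bound is negative if $h_i$ is not affine. If $h_i$ is affine, it is nonpositive and $g_i^j=g_i$. Taking the inner product of (24) with $w-x^*$, we see that the $\lambda_i^{j+1}$ associated with non-affine constraints are bounded. We may assume that they converge to numbers $\mu_i$.

Let $I$ be the set of active affine constraints. By (24), $\sum_{i\in I}\lambda_i^{j+1}g_i$ converges to
$$y=-u-\sum_{h_i\text{ non-affine}}\mu_ig_i.$$
Finitely generated cones are closed, so the polyhedron $P=\{\nu\in\mathbb R^I_+:\sum_{i\in I}\nu_ig_i=y\}$ is nonempty. By Hoffman's theorem, the distance from $(\lambda_i^{j+1})_{i\in I}$ to $P$ tends to zero. Each point of $P$, completed with the $\mu_i$ and with zeroes, belongs to $\Lambda(x^*)$. Thus $\operatorname{dist}(\tilde z^j,Z)\to0$, and so $d_j\to0$ along the subsequence. This contradiction proves (23).

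Now let $l=\lceil J/2\rceil$. By (9) and (11), for $l\le j\le J$,
$$\|c^j-c^J\|\le\frac2J\sum_{k=l}^{J-1}\big(\|R(c^k)\|+\|\xi^k\|\big)\le\sup_{k\ge l}\|R(c^k)\|+2\varepsilon(J),$$
which tends to zero as $J\to\infty$. Fix $r>0$ and take $\delta$ as in (23). For large $J\in\mathcal J$ and all $j$ with $l\le j\le J$, we therefore have $\|c^j-x^*\|\le\delta$ and $M\|c^j-x^*\|^2\le\delta/2$. By (22) and (23), for these $j$,
$$d_{j+1}\le d_j-\delta/2\ \text{ if } d_j\ge r,\qquad d_{j+1}\le2r\ \text{ if } d_j<r.$$
By (11), $d_l=o(J)$. So for large $J$ the first case cannot hold for all $j$ with $l\le j<J$. Once the second case has occurred, $d_j$ stays at most $2r$ up to $j=J$. Hence $d_J\le2r$ for all large $J\in\mathcal J$. □

We can now state the main result.

**Theorem 3.8.** *Consider $\mathrm{EP}(f,K)$, with $K$ given by (1). Assume that*

*a) $f$ satisfies P1–P3 and H on $\mathbb R^n\times\mathbb R^n$ (P4 suffices for H),*

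*b) $S_\rho\ne\emptyset$ for some $\rho\ge0$ with $\rho\theta<1$.*

*Apply Algorithm AALEM with $\beta>\theta$ and $\rho\beta<1$, and with any $0<\underline\gamma\le\bar\gamma$, $\sigma\in(0,1)$ and $(x^0,\lambda^0)\in\mathbb R^n\times\mathbb R^m_+$. Then:*

*i) Some subsequence of the centers, taken over all runs, converges to a solution.*

*ii) If $S=S_\rho$ and $S$ is bounded, there are finitely many restarts and $\operatorname{dist}(c^j,S)\to0$.*

*iii) If EB holds, there are finitely many restarts, $\{c^j\}$ is bounded, and all its cluster points are solutions. If also $S=S_\rho$, then $\{c^j\}$ converges to a solution.*

*iv) If CQ holds, then (iii) applies, $x^j-c^j\to0$, and the distance from $(x^j,\lambda^j)$ to the set of optimal pairs tends to zero. If also $S=S_\rho$, then $\{x^j\}$ converges to some $x^*\in S$ and $\operatorname{dist}(\lambda^j,\Lambda(x^*))\to0$.*

*Proof.* Items (i) and (ii) are Proposition 3.5.

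For (iii), Proposition 3.6 gives a last run with $R(c^j)\to0$, so every cluster point $x^*$ of $\{c^j\}$ is a solution. If $S=S_\rho$, then $\{\|c^j-x^*\|\}$ converges, and its limit must be zero.

For (iv), EB holds by Proposition 2.1(iv). Every subsequence of the bounded sequence $\{c^j\}$ has a convergent subsequence, and Proposition 3.7 applies to the latter. All the claims follow. □

**Corollary 3.9.** *Let $f$ satisfy P1–P3, and let $S\ne\emptyset$. Suppose either that P4 holds, $f$ is pseudomonotone on $K$ and $\beta>\theta$, or that P4″ holds and $\beta>0$. In each of the following cases AALEM restarts finitely many times, and:*

*i) If $S$ is bounded, then $\operatorname{dist}(c^j,S)\to0$.*

*ii) If EB holds, in particular if each $h_i$ is semialgebraic or real analytic, then $\{c^j\}$ converges to a solution.*

*iii) If CQ holds, then $\{x^j\}$ converges to a solution $x^*$ and $\operatorname{dist}(\lambda^j,\Lambda(x^*))\to0$. If the multiplier at $x^*$ is unique, then $\{(x^j,\lambda^j)\}$ converges to an optimal pair.*

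*Proof.* By Propositions 2.1 and 3.1, H holds with $\theta<\beta$, and $S=S_0$. Apply Theorem 3.8 with $\rho=0$. □

## 4 Two counterexamples

In this section $T$ is single-valued and $f(x,y)=\langle T(x),y-x\rangle$. If $T$ is Lipschitz continuous with constant $\theta$, then $f$ satisfies P1–P4 with this $\theta$.

The first example satisfies every hypothesis of Theorem 3.12 of [10] except P4″, and it is covered by Corollary 3.9(iii).

**Proposition 4.1.** *Let $n=m=1$, $h_1(x)=x$ and*
$$T(x)=-1-\max\{-1/2,\min\{x,1/2\}\}.$$
*Then P1–P4 hold with $\theta=1$, CQ holds, $f$ is pseudomonotone on $\mathbb R$, and $(0,1)$ is the only optimal pair. For every bounded $\{\gamma_j\}\subset(1,\infty)$ and every initial pair $(x^0,\lambda^0)\ne(0,1)$, the sequence $\{x^j\}$ generated by IALEM with $e^j=0$ fails to converge.*

*Proof.* The statements about the problem are immediate, because $T$ is negative and has Lipschitz constant 1. With $a_j=1/\gamma_j\in(0,1)$, the iteration is
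$$x^j=x^{j+1}+a_j\big(T(x^{j+1})+\lambda^{j+1}\big),\qquad\lambda^{j+1}=\max\{0,\lambda^j+a_jx^{j+1}\}.$$
Suppose that $x^j\to\hat x$. Then $\lambda^j\to-T(\hat x)>0$, so for large $j$ we have $x^{j+1}=\gamma_j(\lambda^{j+1}-\lambda^j)\to0$. With $\mu^j=\lambda^j-1$, it follows that $(x^j,\mu^j)\to(0,0)$.

Whenever $|x^{j+1}|\le1/2$ and $\lambda^{j+1}>0$, we have
$$x^j=x^{j+1}+a_j(\mu^{j+1}-x^{j+1}),\qquad\mu^j=\mu^{j+1}-a_jx^{j+1}.$$
For the positive definite form $Q(x,\mu)=x^2-x\mu+\mu^2$, expansion then gives
$$Q(x^j,\mu^j)=(1-a_j+a_j^2)\,Q(x^{j+1},\mu^{j+1})\le Q(x^{j+1},\mu^{j+1}).\tag{25}$$
So $Q(x^j,\mu^j)$ is eventually nondecreasing and tends to zero. Therefore $(x^j,\mu^j)=(0,0)$ for large $j$. Backward induction with (25) gives $(x^0,\lambda^0)=(0,1)$. □

For this problem the primal-dual Minty condition of [22], with the constraint dualized, would require $T(x)x+x\ge0$ on $\mathbb R$. It fails, since this expression equals $-x^2$ near zero.

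One might try to repair IALEM with a large fixed penalty parameter $\tau$ in place of $1/\gamma$, or with a center updated with a small constant weight $t$, as in [21]. For one smooth constraint and exact subproblems, both ideas are contained in the iteration
$$\begin{gathered}T(x^{j+1})+\beta(x^{j+1}-c^j)+\gamma(x^{j+1}-x^j)+\lambda^{j+1}\nabla h_1(x^{j+1})=0,\\ \lambda^{j+1}=\max\{0,\lambda^j+\tau h_1(x^{j+1})\},\qquad c^{j+1}=c^j+t(x^{j+1}-c^j).\end{gathered}\tag{26}$$

**Proposition 4.2.** *Let $n=3$, $m=1$ and $h_1(x)=x_3$. There exist $\theta>0$ and smooth maps $T_\nu$ $(0<\nu\le1)$, all with Lipschitz constant $\theta$, with the following properties. Each bifunction $\langle T_\nu(x),y-x\rangle$ is pseudomonotone on $\mathbb R^3$, and its only optimal pair is $(0,1)$. For any fixed $\gamma,\tau>0$, $\beta\ge0$ and $t\in(0,1]$ with $\beta+\gamma>\theta$, the fixed point $(x,\lambda,c)=(0,1,0)$ of (26), with $T=T_\nu$, is unstable for all small enough $\nu$.*

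*Proof.* Take a smooth positive function $\chi$, constant outside a ball, with $\chi(0)=1$ and $\nabla\chi(0)=(-1,1,0)$. Put
$$T_\nu(x)=\chi(x)\,(x_3-\nu x_2,\ \nu x_1,\ -1-x_1).$$
These maps have a common Lipschitz constant $\theta$. Each is the product of a positive function and an affine map with skew-symmetric linear part, which gives pseudomonotonicity. The conditions for an optimal pair give successively $x_1=0$, $\lambda=\chi(x)>0$, $x_3=0$ and $x_2=0$. Also,
$$T_\nu'(0)x=(x_3-\nu x_2,\ \nu x_1,\ -x_2).$$

Since $\beta+\gamma>\theta$, (26) defines a smooth map near the fixed point. It suffices to show that its derivative there has an eigenvalue of modulus greater than one. We look for one of the form $(1-\nu y)^{-1}$, with $y\in\mathbb C\setminus\{0\}$. Put
$$g=y\Big(\gamma+\frac{\beta}{t+(1-t)\nu y}\Big).$$
The equations for an eigenvector $(\hat x,\hat\lambda,\hat c)$ are
$$\hat c=\frac{t\,\hat x}{t+(1-t)\nu y},\qquad\nu y\hat\lambda=\tau\hat x_3,\qquad T_\nu'(0)\hat x+\nu g\hat x+(0,0,\hat\lambda)=0.$$
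They are solved by $\hat x=(-g,\,1,\,\nu(1+g^2))$ and $\hat\lambda=\tau(1+g^2)/y$, provided that
$$(\tau+\nu^2gy)(1+g^2)=y.\tag{27}$$
At $\nu=0$, (27) becomes $\tau(\gamma+\beta/t)^2y^2-y+\tau=0$. Both roots of this real quadratic have positive real part, since their sum and product are positive. By Rouché's theorem, for small $\nu$ equation (27) has a root $y_\nu$ which tends to one of them as $\nu\downarrow0$. Then $0<|1-\nu y_\nu|<1$ for small $\nu>0$, as required. □

## 5 Final remarks

The analysis uses the subproblems only through (4)–(7). When the data are continuously differentiable, replacing $\mathcal L^e_j(x,\cdot)$ by its linearization at $x$ leaves (7) unchanged. So Theorem 3.8 also holds for a linearized version of AALEM, analogous to the one in Section 4 of [10].

Every problem covered by Theorem 3.12 of [10] is covered by Corollary 3.9(iii). In two respects, however, we obtain less than [10] does in the monotone case. When the multiplier is not unique, we prove only that $\lambda^j$ approaches the set of multipliers, and not that it converges. We also keep $\gamma_j$ bounded away from zero, which amounts to bounded penalty parameters. Without CQ, our conclusions concern the centers $c^j$, which should then be taken as the output of the method.

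The weights $t_j$ make the center move slowly. The only rate that we obtain, under EB, is the consequence
$$\min_{j\le J}\|R(c^j)\|^2=O(1/\log J)$$
of (21). Proposition 4.2 excludes a constant weight chosen from the Lipschitz constant and the constraints alone, but it does not exclude adaptive weights. We leave open whether these can give a good rate, and whether the integral condition in EB can be weakened.
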